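# A short proof of the Kuhn–Tucker conditions for Lipschitzian programming on a convex set

Claude

*Autonomous unpublished manuscript*

**Abstract** Tong and Zheng proved Kuhn–Tucker necessary conditions for a differentiable plus locally Lipschitzian objective, with differentiable inequality constraints, on a convex set $C\subseteq\mathbb R^n$. They assume that the linearized constraints have a solution in the relative interior of $C$, and that a generalized Kuhn–Tucker or Arrow–Hurwicz–Uzawa constraint qualification holds. We give a short, self-contained proof under the same assumptions. One induction on the number of linear inequalities produces the multipliers, the generalized gradient and the normal vector together. The proof calls on no separation theorem, theorem of the alternative, compactness argument or subdifferential calculus.

**Keywords** Kuhn–Tucker conditions · Constraint qualifications · Generalized gradient · Elementary proof

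## 1 Introduction

This note concerns the problem

$$(P)\qquad \min f(x)+\phi(x),\qquad \text{s.t. } g(x)\le 0,\quad x\in C.$$

Here $C\subseteq\mathbb R^n$ is convex, $f:\mathbb R^n\to\mathbb R$ and $g=(g_1,\dots,g_m):\mathbb R^n\to\mathbb R^m$ are differentiable, and $\phi:\mathbb R^n\to\mathbb R$ is Lipschitzian near each point of $C$. The set $C$ need not be closed or have interior points.

For $\phi=0$ and open $C$, multipliers exist under the classical qualifications of Kuhn–Tucker and Arrow–Hurwicz–Uzawa; see Mangasarian [1, Chap. 7]. Xu [2] treated convex $\phi$ and convex $C$ under generalized forms of these two qualifications. Tong and Zheng [3, Theorem 3.1] then allowed $\phi$ to be locally Lipschitzian, using the generalized gradient of Clarke [4]. Related multiplier rules for mixed differentiable and Lipschitzian data are due to Ye [5].

Besides a constraint qualification, the theorem in [3] requires the linearized constraints to be solvable in the relative interior $\operatorname{ri}C$. This requirement cannot be dropped.

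**Example 1.1** Minimize $x_1$ subject to $x_2\le0$ on $C=\{x\in\mathbb R^2:x_2\ge x_1^2\}$. The constraint is linear, so both qualifications hold. The origin is the only feasible point, and the normals to $C$ there are vertical. Hence no multiplier exists.

The proof in [3] has several layers. A tangent cone lemma from [2] keeps an arc inside $C$. Clarke's sum and chain rules give a generalized gradient for each direction, and a separation argument makes it independent of the direction. A quoted theorem of the alternative then gives the multipliers, and a further lemma identifies the normal cone. The shortest other route known to us is to linearize and then quote Farkas' lemma and the subdifferential sum rule with a polyhedral term [6, Theorem 23.8]. That route leaves the main work to the quoted results and the separation theory behind them.

Here we give the objective its own copy $w$ of the variable $x$ and regard $x=w$ as $2n$ more linear inequalities. The generalized gradient is then read off from their multipliers, so only one existence lemma is needed. We prove that lemma directly, taking each multiplier to be zero or a supremum of ratios. The only property of Clarke's derivative that we quote is its sublinearity.

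Section 2 contains the lemma. Section 3 proves the theorem of Tong and Zheng (Theorem 3.1) and deduces their version for a set $C$ given by convex inequalities (Theorem 3.2). Section 4 records special cases.

## 2 Preliminaries

For $\bar x\in C$, recall the definitions

$$\phi^\circ(\bar x;w)=\limsup_{y\to\bar x,\ t\downarrow0}\frac{\phi(y+tw)-\phi(y)}{t},$$

$$\partial\phi(\bar x)=\{\zeta:\ \zeta^Tw\le\phi^\circ(\bar x;w)\text{ for all }w\in\mathbb R^n\},$$

$$N_C(\bar x)=\{\nu:\ \nu^T(x-\bar x)\le0\text{ for all }x\in C\}.$$

The function $\phi^\circ(\bar x;\cdot)$ is finite and sublinear [4, Proposition 2.1.1].

The set $\operatorname{ri}C$ is the interior of $C$ in its affine hull $\operatorname{aff}C$. For $x\in C$ and $0<t\le1$, the set $(1-t)x+t\operatorname{ri}C$ is open in $\operatorname{aff}C$ and contained in $C$, so it lies in $\operatorname{ri}C$. Thus $\operatorname{ri}C$ is convex and, when nonempty, dense in $C$.

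**Lemma 2.1** *Let $U$ be an open convex subset of a finite-dimensional real vector space $E$, let $p:U\to\mathbb R$ be convex, and let $a_1,\dots,a_k$ be linear forms on $E$. Suppose that*

$$S=\{z\in U:\ a_1(z)\le0,\dots,a_k(z)\le0\}$$

*is nonempty and that $p\ge0$ on $S$. Then there are $\lambda_1,\dots,\lambda_k\ge0$ with $p+\sum_i\lambda_ia_i\ge0$ on $U$.*

*Proof* We use induction on $k$, for all $E$, $U$ and $p$ at once. The case $k=0$ is trivial. Let $k\ge1$, write $a=a_k$, and let $S'\subseteq U$ be the convex set defined by the first $k-1$ inequalities. If $p\ge0$ on $S'$, apply the induction hypothesis and take $\lambda_k=0$.

Otherwise some $e\in S'$ has $p(e)<0$, and hence $a(e)>0$. The segment from $e$ to a point of $S$ contains a point $s\in S'\cap\ker a$. So $S'\cap\ker a$ is a nonempty subset of $S$, and the induction hypothesis in the space $\ker a$ gives $\lambda_1,\dots,\lambda_{k-1}\ge0$ such that

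$$q:=p+\sum_{i<k}\lambda_ia_i$$

is nonnegative on $U\cap\ker a$.

Let $y,z\in U$ satisfy $a(y)>0>a(z)$. The convex combination

$$c=\frac{a(y)z-a(z)y}{a(y)-a(z)}$$

lies in $U\cap\ker a$, so $q(c)\ge0$. Convexity of $q$ gives $a(y)q(z)-a(z)q(y)\ge0$, that is,

$$-\frac{q(y)}{a(y)}\le-\frac{q(z)}{a(z)}.\tag{1}$$

Points of both kinds exist: take $y=e$ and, since $U$ is open, $z=s-\varepsilon e$ with small $\varepsilon>0$. Hence the supremum $\lambda_k$ of the left side of (1) is finite. It is positive because $q(e)\le p(e)<0$. Since $\lambda_k$ lies between the two sides of (1) for all such $y$ and $z$, we have $q+\lambda_ka\ge0$ wherever $a\ne0$ in $U$. Where $a=0$, this is already known. □

**Remarks** The statement of Lemma 2.1 is a classical convex form of Farkas' lemma; compare [6, Theorems 21.2 and 28.2], where it is derived from separation. The proof above combines two known ideas. The case distinction follows the inductive proofs of the linear Farkas lemma, such as Bartl's [7]. Inequality (1) is the one-dimensional extension step in the proof of the Hahn–Banach theorem.

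## 3 Main results

For a feasible point $\bar x$ of $(P)$, put

$$X=\{x:g(x)\le0\},\qquad I=\{i:g_i(\bar x)=0\},$$

$$Z(\bar x)=\{x:\nabla g_i(\bar x)^T(x-\bar x)\le0\text{ for all }i\in I\},$$

and let $\nabla g(\bar x)$ be the matrix with columns $\nabla g_1(\bar x),\dots,\nabla g_m(\bar x)$. The two qualifications are those of [3].

**Definition 3.1** The *generalized Kuhn–Tucker constraint qualification* holds at $\bar x$ if every $x\in(\operatorname{ri}C)\cap Z(\bar x)$ admits a differentiable arc $\alpha:[0,1]\to X\cap\operatorname{aff}C$ with $\alpha(0)=\bar x$ and $\alpha'(0)=\delta(x-\bar x)$ for some $\delta>0$.

**Definition 3.2** The *generalized Arrow–Hurwicz–Uzawa constraint qualification* holds at $\bar x$ if some $\hat x\in\operatorname{aff}C$ satisfies $\nabla g_i(\bar x)^T(\hat x-\bar x)\le0$ for all $i\in I$, with strict inequality for those $i\in I$ for which $g_i$ is not concave.

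**Theorem 3.1** *Let $\bar x$ be a local solution of $(P)$ at which the qualification in Definition 3.1 or that in Definition 3.2 holds. Assume that $(\operatorname{ri}C)\cap Z(\bar x)\ne\varnothing$. Then some $\lambda\in\mathbb R^m_+$ satisfies*

$$0\in\nabla f(\bar x)+\partial\phi(\bar x)+\nabla g(\bar x)\lambda+N_C(\bar x),\qquad \lambda^Tg(\bar x)=0.\tag{2}$$

*Proof* Translate so that $\bar x=0$. Then $L=\operatorname{aff}C$ is a linear subspace. Consider the sublinear function

$$p(w)=\nabla f(0)^Tw+\phi^\circ(0;w).$$

*Step 1: $p\ge0$ on $(\operatorname{ri}C)\cap Z(0)$.* Call $d\in\operatorname{ri}C$ *attainable* if there are $d_t\in L$, defined for small $t>0$, with $td_t\in X$ and $d_t\to d$ as $t\downarrow0$. For small $t$ we then have $d_t\in C$, and so $td_t\in C$ because $0\in C$. Thus $td_t$ is feasible. Optimality, the differentiability of $f$ and the Lipschitz property of $\phi$ give

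$$0\le\frac{(f+\phi)(td_t)-(f+\phi)(0)}{t}=\nabla f(0)^Td+\frac{\phi(td)-\phi(0)}{t}+o(1).$$

Hence $p(d)\ge0$ for every attainable $d$.

Now let $x\in(\operatorname{ri}C)\cap Z(0)$. Under Definition 3.1, $x$ is attainable with $d_t=\alpha(t/\delta)/t$.

Under Definition 3.2, the point $d=x+s\hat x$ lies in $\operatorname{ri}C$ for small $s>0$. It is attainable with $d_t=d$, because for small $t>0$:

- $g_i(td)<0$ by continuity, if $i\notin I$;
- $g_i(td)\le t\nabla g_i(0)^Td\le0$, if $i\in I$ and $g_i$ is concave;
- $g_i(td)=t\nabla g_i(0)^Td+o(t)<0$ for the other $i\in I$.

Therefore $0\le p(d)\le p(x)+sp(\hat x)$, and letting $s\downarrow0$ gives $p(x)\ge0$.

*Step 2: the multipliers.* Apply Lemma 2.1 with $E=L\times\mathbb R^n$, $U=(\operatorname{ri}C)\times\mathbb R^n$, the convex function $(x,w)\mapsto p(w)$, and the linear inequalities

$$\nabla g_i(0)^Tx\le0\quad(i\in I),\qquad x-w\le0,\qquad w-x\le0.$$

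Their solutions in $U$ are the pairs $(x,x)$ with $x\in(\operatorname{ri}C)\cap Z(0)$. Such pairs exist by assumption, and the function is nonnegative on them by Step 1.

Let $\lambda_i\ge0$, $i\in I$, be the multipliers of the first group. Put $\lambda_i=0$ for $i\notin I$, so that $\lambda^Tg(0)=0$. Let $\xi\in\mathbb R^n$ be the multiplier vector of the second group minus that of the third. Then

$$p(w)+(\nabla g(0)\lambda)^Tx+\xi^T(x-w)\ge0\tag{3}$$

for all $w\in\mathbb R^n$ and all $x\in\operatorname{ri}C$. By density, (3) holds for all $x\in C$.

Setting $x=0$ in (3) gives $\xi^Tw\le p(w)$ for all $w$, which says that $\xi\in\nabla f(0)+\partial\phi(0)$. Setting $w=0$ gives $-\xi-\nabla g(0)\lambda\in N_C(0)$. These two inclusions yield (2). □

**Remarks** The perturbation $x+s\hat x$ in Step 1 is the classical one, also used in [3]. Duplicating the variable is the standard device for deriving Fenchel duality from Lagrange duality.

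The second theorem of [3] follows from the first by another use of (1). To put its conclusion in the stated form, we also use the fact that the subdifferential of a finite sum of finite convex functions on $\mathbb R^n$ is the sum of their subdifferentials [6, Theorem 23.8].

**Theorem 3.2** *Let $C=\{x:h(x)\le0\}$, where $h_1,\dots,h_r:\mathbb R^n\to\mathbb R$ are convex. Let $\bar x$ be a local solution of $(P)$ at which the qualification in Definition 3.1 or 3.2 holds, with $\mathbb R^n$ in place of $\operatorname{aff}C$. Assume that $h(u)<0$ for some $u\in Z(\bar x)$. Then there are $\lambda\in\mathbb R^m_+$ and $\mu\in\mathbb R^r_+$ with*

$$0\in\nabla f(\bar x)+\partial\phi(\bar x)+\nabla g(\bar x)\lambda+\sum_j\mu_j\partial h_j(\bar x),\qquad\lambda^Tg(\bar x)=\mu^Th(\bar x)=0.$$

*Proof* Since $h$ is continuous, $u$ is an interior point of $C$. So $\operatorname{aff}C=\mathbb R^n$ and Theorem 3.1 applies. It gives $\lambda\ge0$ with $\lambda^Tg(\bar x)=0$, and $v\in\nabla f(\bar x)+\partial\phi(\bar x)+\nabla g(\bar x)\lambda$ with $v^T(x-\bar x)\ge0$ on $C$.

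Put $C_j=\{x:h_1(x)\le0,\dots,h_j(x)\le0\}$ and $C_0=\mathbb R^n$. Suppose that a convex function $q:\mathbb R^n\to\mathbb R$ is nonnegative on $C_j$. Then (1) holds with $a=h_j$ for all $y,z\in C_{j-1}$ with $h_j(y)>0>h_j(z)$, since the corresponding point $c$ lies in $C_j$. The right side of (1) is nonnegative, and $z=u$ is admissible. So the supremum $\mu_j$ of $0$ and all the left sides is finite, and $q+\mu_jh_j\ge0$ on $C_{j-1}$.

Starting from $q(x)=v^T(x-\bar x)$ and taking $j=r,\dots,1$ in turn, we obtain

$$v^T(x-\bar x)+\mu^Th(x)\ge0\quad\text{for all }x\in\mathbb R^n.$$

At $x=\bar x$ this forces $\mu^Th(\bar x)=0$. Hence $\bar x$ minimizes the left side, and $0\in v+\sum_j\mu_j\partial h_j(\bar x)$. □

## 4 Special cases

If $C$ is open, convex or not, replace it by a small open ball centred at $\bar x$. Then $\bar x\in(\operatorname{ri}C)\cap Z(\bar x)$ and $N_C(\bar x)=\{0\}$. So either qualification, taken for this ball, gives (2) without the normal cone.

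If $\phi:\mathbb R^n\to\mathbb R$ is convex, it is locally Lipschitzian and $\partial\phi$ is its convex subdifferential [4, Propositions 2.2.6 and 2.2.7]. Theorem 3.1 therefore covers the problem of [2] with finite $\phi$.

Finally, let the objective be $(f_1+\phi_1)/(f_2+\phi_2)$, where the $f_i$ are differentiable, the $\phi_i$ are locally Lipschitzian, and the denominator is positive on $C$. A local solution $\bar x$ with value $\vartheta$ also locally minimizes $(f_1-\vartheta f_2)+(\phi_1-\vartheta\phi_2)$ on the feasible set. Moreover, $\partial(\phi_1-\vartheta\phi_2)(\bar x)\subseteq\partial\phi_1(\bar x)-\vartheta\,\partial\phi_2(\bar x)$ by [4, Propositions 2.3.1 and 2.3.3]. If the constraints satisfy the assumptions of Theorem 3.1 at $\bar x$, we recover the conditions of [3, Sect. 4]: for some $\lambda\in\mathbb R^m_+$ with $\lambda^Tg(\bar x)=0$,

$$0\in\nabla f_1(\bar x)+\partial\phi_1(\bar x)-\vartheta\,[\nabla f_2(\bar x)+\partial\phi_2(\bar x)]+\nabla g(\bar x)\lambda+N_C(\bar x).$$

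## References

1. Mangasarian, O.L.: Nonlinear Programming. McGraw-Hill, New York (1969)
2. Xu, Z.K.: Constraint qualifications in a class of nondifferentiable mathematical programming problems. J. Math. Anal. Appl. **302**, 282–290 (2005)
3. Tong, Z., Zheng, X.J.: Constraint qualification in a general class of Lipschitzian mathematical programming problems. J. Glob. Optim. **38**, 625–635 (2007)
4. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
5. Ye, J.J.: Nondifferentiable multiplier rules for optimization and bilevel optimization problems. SIAM J. Optim. **15**, 252–274 (2004)
6. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
7. Bartl, D.: A very short algebraic proof of the Farkas Lemma. Math. Methods Oper. Res. **75**, 101–104 (2012)
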